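# Sharp approximation thresholds for linear feedback stabilization of switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to the optimal convergence rate a polynomial-time algorithm can get when it designs a static state feedback for a discrete-time switched linear system with a constant input matrix and arbitrary, unobserved switching. With $M$ modes, the classical quadratic Lyapunov design is within a factor $\sqrt M$ of the best static gain. We prove that, for every fixed $M\ge2$, achieving any smaller constant factor is NP-hard, even if a linear time-invariant controller of any order may be returned. The same threshold holds for design with sum of squares (SOS) Lyapunov functions of any fixed degree four or more. When the number of modes is unrestricted, we give a new linear matrix inequality that improves the guarantee in dimension $n$ from $\sqrt n$ to $5n^{1/4}$, and we show that the exponent $1/4$ is optimal unless P = NP. The algorithms run in time polynomial in the size of the model and in the logarithm of a given overshoot bound. The hard instances have a growing number of inputs.

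## I. Introduction

The worst-case convergence rate of a linear system that switches arbitrarily among $M$ matrices of size $n$ is their joint spectral radius (JSR) [2]. Computing it to high accuracy is NP-hard [3], but good approximations are available. A common quadratic Lyapunov function estimates it within a factor $\min\{\sqrt M,\sqrt n\}$ [4], [5]. Kronecker liftings and SOS Lyapunov functions of degree $2d$ reduce the factor to $M^{1/(2d)}$ [6], [7]. For fixed $M$, any fixed relative accuracy is therefore reached in polynomial time.

For the design of a static gain, only the quadratic level of this hierarchy has a known convex formulation, a linear matrix inequality (LMI) going back to [8]. Wang, Berger and Jungers [1] carried the higher levels over to design, in a data-driven setting with a constant input matrix. They search for the gain and an SOS Lyapunov function by alternating minimization, certify the result, and give an example where degree four beats the model-based quadratic design. Their certificate does not compare the gain with the best possible one. This raises a basic question: can SOS design, or any other tractable method, guarantee more than the quadratic LMI does?

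This paper answers the question. For a fixed number of modes the answer is no, unless P = NP. Every constant factor above $\sqrt M$ is achieved by the quadratic LMI, and every constant factor below $\sqrt M$ is NP-hard (Theorem 3). For instance, if a two-mode system is promised to have a static gain with decay rate $0.71$, it is NP-hard to find any stabilizing linear time-invariant (LTI) controller. If the promised rate is $0.70$, the LMI finds one. The hard systems have nearly exact quartic Lyapunov functions, so SOS design is hard up to the same factor at every fixed degree above two (Theorem 4). The value $\sqrt M$ is also the exact point below which near-optimal gains can fall into different connected components (Corollary 1). This last statement needs no complexity assumption.

If the number of modes is unrestricted and accuracy is measured in terms of $n$, the answer is yes. The differences of the closed-loop modes do not depend on the gain, so their products can be constrained without losing convexity. This gives an LMI with guarantee $5n^{1/4}$ (Theorem 1), whereas $n^{1/4-\epsilon}$ is NP-hard (Theorem 2). All running times depend polynomially on the logarithm of an overshoot bound. All lower bounds are worst-case statements in which the numbers of states and inputs grow.

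NP-hardness is known for gains with interval constraints [9], for bilinear matrix inequalities [10], for stability of matrix polytopes [11], and, recently, for static output feedback [12], [13]. Here the gain is unconstrained, the full state is measured, and for fixed $M$ a candidate gain can be evaluated to any fixed accuracy in polynomial time. To our knowledge, no constant-factor hardness was known in this setting. Topological obstructions to exact LMI reformulations are studied in [14]; ours also applies to approximate ones. Nonlinear feedback can outperform linear feedback [15] and admits convergent LMI hierarchies [16], [17]. We record that, for fixed $M$, it comes within any factor above one of the best static gain in polynomial time. The threshold is thus caused by the requirement that the controller be linear and time-invariant.

Our reduction starts from graph 3-coloring and uses three classical tools. Information is stored in the choice among mutually unbiased bases [18], in the spirit of conjugate coding [19]. Small-bias sets [20] shorten the switching words. Synchronization markers [21] keep the controller from interfering with these words.

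Section II states the problem and Section III gives the polynomial-time designs. Section IV proves the lower bounds. Sections V and VI treat SOS design and data-driven design.

**Notation.** The Euclidean and spectral norms are written $\|\cdot\|$. For $P\succ0$, $\|x\|_P^2=x^\top Px$, the induced matrix norm is also written $\|\cdot\|_P$, and $\kappa(P)$ is the condition number. For a word $\omega=\sigma_1\cdots\sigma_t$ of length $|\omega|=t$, we set $F_\omega=F_{\sigma_t}\cdots F_{\sigma_1}$, with $F_\emptyset=I$. A factor of a word is a contiguous subword. The vector $x^{[d]}$ lists the monomials of degree $d$, scaled so that $\|x^{[d]}\|=\|x\|^d$. A form is *strictly SOS* if it equals $(x^{[d]})^\top Px^{[d]}$ for some $P\succ0$. We write $f\sqsupseteq g$ if $f-g$ is SOS. Finally, $\mathrm{Tr}$ is the trace from a finite field of characteristic two to $\mathbb F_2$.

## II. Preliminaries and problem statement

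Consider the system
$$x(t+1)=A_{\sigma(t)}x(t)+Bu(t),\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and an unobserved signal $\sigma(t)\in\mathcal M=\{1,\dots,M\}$. Let $\mathcal A=\{A_\sigma\}$ and $\mathcal A_K=\{A_\sigma+BK\}$. The JSR of a finite set $\mathcal F=\{F_\sigma\}$ is
$$\rho(\mathcal F)=\lim_{t\to\infty}\max_{|\omega|=t}\|F_\omega\|^{1/t}.\tag{2}$$
It satisfies $\rho(\mathcal F)^t\le\max_{|\omega|=t}\|F_\omega\|_P$ for all $t\ge1$ and $P\succ0$ [2]. The optimal static rate is $\rho^*=\inf_K\rho(\mathcal A_K)$.

An LTI controller $\xi(t+1)=\hat A\xi(t)+\hat Bx(t)$, $u(t)=\hat C\xi(t)+Kx(t)$ has closed-loop matrices
$$\Phi_\sigma=\begin{pmatrix}A_\sigma+BK&B\hat C\\ \hat B&\hat A\end{pmatrix}.\tag{3}$$
Its *rate* is $\rho(\{\Phi_\sigma\})$, and it is *stabilizing* if the rate is below one. Static gains are the controllers of order zero.

**Definition 1.** A gain $K$ *attains rate $r$ with overshoot $C$* if, for all $t\ge0$, every product of $t$ matrices from $\mathcal A_K$ has norm at most $Cr^t$.

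Every $r>\rho^*$ is attained with some overshoot. For $\alpha>1$, we study the following problem.

**Problem $\mathrm{Stab}(\alpha)$.** The input is rational data $\mathcal A$, $B$, $r>0$ and $C\ge1$, written in binary, such that some static gain attains rate $r$ with overshoot $C$. Find $K$ with $\rho(\mathcal A_K)<\alpha r$.

The model-based form of the SOS design in [1, Section IV] is as follows. Let $\gamma_d^*$ be the infimum of all $\gamma\ge 0$ for which there are a gain $K$ and a strictly SOS form $V$ of degree $2d$ with
$$V((A_\sigma+BK)x)\le\gamma^{2d}V(x)\qquad\forall x\in\mathbb R^n,\ \sigma\in\mathcal M.\tag{4}$$
Iterating (4) gives the first of the inequalities
$$\rho^*\le\gamma_d^*\le\gamma_1^*,\tag{5}$$
and taking the $d$th power of a quadratic Lyapunov function gives the second. They also hold if the difference of the two sides of (4) is required to be SOS.

All our LMIs have the form
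$$\mathcal L(X,\beta):\qquad\begin{pmatrix}\beta^2S&X^\top\\X&S\end{pmatrix}\succeq0,\tag{6}$$
where $X$ depends linearly on a symmetric variable $S\succ0$ and a matrix variable $Y$. By a Schur complement, (6) says that $\|XS^{-1}\|_P\le\beta$ for $P=S^{-1}$.

**Lemma 1.** Consider constraints $\mathcal L(X_i,\beta_i)$ with rational coefficients and $\beta_i\ge1$. Let $R\ge1$ and $\eta\in(0,1)$ be given. Suppose that some $(S,Y)$ with $I\preceq S\preceq RI$ and $\|Y\|\le R$ satisfies every $\mathcal L(X_i,(1-\eta)\beta_i)$. Then a rational solution of the original constraints with $S\succ0$ can be found in time polynomial in their size, $\log R$ and $\log(1/\eta)$.

*Proof.* At the given point, the $i$th matrix (6) dominates $\eta\,\mathrm{diag}(\beta_i^2S,S)\succeq\eta I$. Hence the solutions with $I/2\preceq S\preceq2RI$ and $\|Y\|\le2R$ contain a ball whose inverse radius has polynomially bounded logarithm. Rational LMIs have a polynomial-time separation oracle, so the ellipsoid method applies [22]. ∎

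## III. Polynomial-time feedback design

Throughout this section we divide $\mathcal A$ and $B$ by $r$, so that $r=1$, and we remove dependent columns of $B$. Let $\bar K$ be the promised gain and $F_\sigma=A_\sigma+B\bar K$. Since $\|B\bar K\|\le C+\|A_1\|$, the norm of $\bar K$ is at most exponential in a polynomial of the input size.

The norm $\|x\|_*=\sup_\omega\|F_\omega x\|$ satisfies $\|x\|\le\|x\|_*\le C\|x\|$ and $\|F_\sigma x\|_*\le\|x\|_*$. By John's theorem [23], there is $Q\succ0$ with
$$\|x\|_*\le\|x\|_Q\le\sqrt n\,\|x\|_*\qquad\forall x\in\mathbb R^n.\tag{7}$$

### A. The quadratic design

We first recall the classical guarantee [5], [8] in the form that we need.

**Proposition 1.** We have $\gamma_1^*\le\sqrt M\rho^*$. For fixed $M$ and $\alpha>\sqrt M$, $\mathrm{Stab}(\alpha)$ is solvable in polynomial time.

*Proof.* Choose rationals with $\sqrt M<\gamma_0<\gamma<\alpha$. The matrix $P=\sum_\omega\gamma_0^{-2|\omega|}F_\omega^\top F_\omega$ satisfies
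$$I\preceq P\preceq \frac{C^2}{1-M/\gamma_0^2}I,\qquad F_\sigma^\top PF_\sigma\preceq\gamma_0^2P.$$
Thus a suitable multiple $S$ of $P^{-1}$ and $Y=\bar KS$ satisfy the hypothesis of Lemma 1 for the constraints $\mathcal L(A_\sigma S+BY,\gamma)$, $\sigma\in\mathcal M$. Any solution gives $K=YS^{-1}$ with $\rho(\mathcal A_K)\le\gamma$. Undoing the scaling and letting $r\downarrow\rho^*$ and $\gamma_0\downarrow\sqrt M$ proves the first claim. ∎

### B. A design with a fourth-root guarantee

Let $E_\sigma=A_\sigma-A_1$ and $c_n=\sqrt{4n/3}$. For $\mu>0$, consider the conditions
$$\|A_1+BK\|_P\le\mu,\qquad\|E_\sigma\|_P\le c_n\mu,\qquad\|E_\sigma E_\tau\|_P\le c_n\mu^2\qquad\forall\sigma,\tau\in\mathcal M.\tag{8}$$
A product of two differences is charged the factor $c_n$ only once. In the variables $S=P^{-1}$ and $Y=KS$, these conditions are the LMIs below.

> **Algorithm 1: Fourth-root design**
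>
> **Input:** an instance of $\mathrm{Stab}$, scaled so that $r=1$.
>
> 1. Set $\mu=9/4$.
> 2. Find $S\succ0$ and $Y$ satisfying $\mathcal L(A_1S+BY,\mu)$, $\mathcal L(E_\sigma S,c_n\mu)$ and $\mathcal L(E_\sigma E_\tau S,c_n\mu^2)$ for all $\sigma,\tau\in\mathcal M$.
> 3. Return $K=YS^{-1}$.

**Theorem 1.** Algorithm 1 solves $\mathrm{Stab}(5n^{1/4})$ in polynomial time, with $M$ part of the input.

*Proof.* *Step 1: feasibility.* With $Q$ from (7), define
$$P=\sum_{t\ge0}4^{-t}(F_1^t)^\top QF_1^t.$$
Since $\|F_1^tx\|_Q^2\le n\|x\|_*^2$, we have $\|x\|_*\le\|x\|_P\le c_n\|x\|_*$. In particular, $\kappa(P)\le c_n^2C^2$. Shifting the sum gives $\|F_1\|_P\le2$.

Since $E_\sigma=F_\sigma-F_1$, we also have $\|E_\sigma x\|_*\le2\|x\|_*$. Therefore $\|E_\sigma\|_P\le2c_n$ and $\|E_\sigma E_\tau\|_P\le4c_n$. So $(\bar K,P)$ satisfies (8) with $\mu=2$, and Lemma 1 applies at $\mu=9/4$ with $\eta=1/9$.

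*Step 2: the rate.* Let $(K,P)$ be any solution of (8), and put $F=A_1+BK$. Every product of two closed-loop modes satisfies
$$\|(F+E_\sigma)(F+E_\tau)\|_P\le\mu^2+2c_n\mu^2+c_n\mu^2=\mu^2(1+\sqrt{12n}).$$
Hence $\rho(\mathcal A_K)\le\frac94(1+\sqrt{12})^{1/2}n^{1/4}<5n^{1/4}$. ∎

**Remark 1.** The quadratic certificate can lose a factor $\sqrt n$, as is known from [4]. For a real example, take $B=0$ and the modes $e_is_j^\top$, where the $s_j$ are the columns of a Hadamard matrix. These modes do not expand the $\ell_1$ norm. However, the average of $\|e_is_j^\top\|_P^2$ is $\mathrm{tr}(P)\,\mathrm{tr}(P^{-1})/n\ge n$.

### C. Nonlinear feedback

For comparison, we combine the path-dependent designs of [16], [17] with (7). The controller below uses exact state measurements.

**Proposition 2.** Fix $M$ and $\alpha>1$. For an input of $\mathrm{Stab}(\alpha)$, one can compute in polynomial time a nonlinear controller with memory, not observing $\sigma$, such that $\|x(t)\|\le C'(\alpha r)^t\|x(0)\|$ for some $C'$ and all switching signals.

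*Proof.* Choose a rational $\gamma\in(1,\alpha)$ and the least $T$ with $\gamma^T\ge2\sqrt n$. Then $M^T$ is polynomial in $n$. Introduce variables $S$ and $Y_\omega$ for $|\omega|<T$, and define
$$X_\emptyset=S,\qquad X_{\omega\sigma}=A_\sigma X_\omega+BY_\omega.$$
Impose $\mathcal L(X_\omega,\gamma^T)$ for $|\omega|=T$. By (7), a suitable multiple $S$ of $Q^{-1}$ and $Y_\omega=\bar KF_\omega S$ satisfy the hypothesis of Lemma 1 with $\eta=1/2$.

Every $T$ steps, the controller stores the current state $\bar x$ and resets $\omega$ to $\emptyset$. At each step it applies $u=Y_\omega S^{-1}\bar x$, and then appends to $\omega$ any mode consistent with the observed transition. By induction, the state equals $X_\omega S^{-1}\bar x$. Thus $\|x\|_{S^{-1}}$ is multiplied by at most $\gamma^T$ in each period. ∎

## IV. Hardness of linear feedback design

We reduce from 3-colorability, which is NP-complete [24]. Let $\Gamma$ be a simple graph on $\{1,\dots,\nu\}$ with at least one edge.

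### A. Encoding graph colorings

A *label* is a pair $p=(i,a)$ of a vertex and a color $a\in\{1,2,3\}$. Let $\mathcal P$ be the set of labels. Two labels *conflict* if they have the same color and adjacent vertices. Let $h$ be an integer with $2^h\ge3\nu$, and put $N=4^h$ and $\mathcal W=\mathbb F_2^{2h}$. We use a simple case of the construction in [18].

**Lemma 2.** One can compute, in time polynomial in $N$, orthonormal bases $\{v_{p,w}\}_{w\in\mathcal W}$ of $\mathbb R^N$, one for each $p\in\mathcal P$, with entries $\pm2^{-h}$, such that $|v_{p,w}^\top v_{q,w'}|=2^{-h}$ whenever $p\ne q$.

*Proof.* Identify $\mathcal P$ with a subset of the field $\mathbb F=\mathbb F_{2^h}$, and $\mathcal W$ with $\mathbb F^2$. Index coordinates by $(y,z)\in\mathbb F^2$ and set
$$v_{p,w}(y,z)=2^{-h}(-1)^{\mathrm{Tr}(pyz+w_1y+w_2z)}.$$
For fixed $p$, orthonormality follows from orthogonality of characters. For $p\ne q$, the sum over $z$ in $v_{p,w}^\top v_{q,w'}$ vanishes unless $(p+q)y=w_2+w_2'$. Exactly one $y$ satisfies this equation, and it contributes $\pm2^{-h}$. ∎

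Let $\mathcal Y=(\mathbb R^N)^{\mathcal P}$. A *splitting* is a linear map $J:\mathbb R^N\to\mathcal Y$, $x\mapsto(J_px)_p$, such that
$$J_{(i,1)}+J_{(i,2)}+J_{(i,3)}=I\qquad\text{for every vertex }i.\tag{9}$$
Let $J^\circ$ be the splitting with $J^\circ_{(i,3)}=I$ for all $i$ and all other components zero. Let $B^\circ:\mathbb R^{2\nu N}\to\mathcal Y$ send $(u_{i1},u_{i2})_i$ to $(u_{i1},u_{i2},-u_{i1}-u_{i2})_i$. The splittings are exactly the maps $J^\circ+B^\circ K^\circ$ with $K^\circ$ unconstrained.

For a coloring $\chi$, let $\mathcal T_\chi=\{(i,\chi(i)):1\le i\le\nu\}$. Define the splitting $J^\chi$ by $J_p^\chi=I$ for $p\in\mathcal T_\chi$ and $J_p^\chi=0$ otherwise.

Conversely, given any splitting $J$, call $p$ *heavy* if $\mathrm{tr}(J_p)\ge N/3$. By (9), every vertex has a heavy label. **If no two heavy labels conflict, choosing one at each vertex gives a proper coloring.**

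A *move* is a tuple $c=(p,w,p',w')$, where $p$ and $p'$ conflict and $w,w'\in\mathcal W$. Its reverse is $\bar c=(p',w',p,w)$. Define $D_c:\mathcal Y\to\mathbb R^N$ by
$$D_cy=2^h(v_{p,w}^\top y_p)\,v_{p',w'}.\tag{10}$$
The move reads in basis $p$ and writes in basis $p'$. Under a proper coloring, the next nonzero read must use a different basis, which cancels the factor $2^h$.

**Lemma 3.**

(a) If $\chi$ is proper, every product whose factors alternate between $J^\chi$ and maps $D_c$, with arbitrary moves, has norm at most $N\sqrt\nu$.

(b) For any splitting $J$, let $g_p(w)=v_{p,w}^\top J_pv_{p,w}$. Then $\sum_wg_p(w)=\mathrm{tr}(J_p)$, and every move $c=(p,w,p',w')$ satisfies
$$D_{\bar c}JD_cJ\,v_{p,w}=Ng_p(w)g_{p'}(w')\,v_{p,w}.\tag{11}$$

*Proof.* We have $D_cJ^\chi=2^hv_{p',w'}v_{p,w}^\top$ if $p\in\mathcal T_\chi$, and $D_cJ^\chi=0$ otherwise. In the first case $p'\notin\mathcal T_\chi$, because $\chi$ is proper. So in a nonzero product of $j\ge1$ such maps, each of the $j-1$ inner products involves two different bases. The product has norm $2^{hj}2^{-h(j-1)}=2^h$.

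An alternating product has at most one further factor $J^\chi$ on the left, of norm $\sqrt\nu$, and one further factor $D_c$ on the right, of norm $2^h$. This proves (a). Part (b) follows from orthonormality and from $D_cJv_{p,w}=2^hg_p(w)v_{p',w'}$. ∎

The next lemma lets us erase the memory of a dynamic controller.

**Lemma 4.** Let $\Pi$ be a product of $\ell$ matrices, each of which is a matrix $\Phi_\sigma$ from (3) or a half-difference
$$\tfrac12(\Phi_\sigma-\Phi_\tau)=\mathrm{diag}\big(\tfrac12(A_\sigma-A_\tau),\,0\big).$$
If $\lambda$ is an eigenvalue of $\Pi$, the controller has rate at least $|\lambda|^{1/\ell}$.

*Proof.* The matrix $\Pi^j$ is an average of matrices $\pm\Phi_\omega$ with $|\omega|=j\ell$. Hence $|\lambda|^j\le\max_{|\omega|=j\ell}\|\Phi_\omega\|$. Now use (2). ∎

### B. The threshold in the dimension

When many modes are allowed, each move can have its own modes.

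**Theorem 2.** Fix $\epsilon\in(0,1/4)$, and let $M$ be part of the input. Unless P = NP, $\mathrm{Stab}(n^{1/4-\epsilon})$ has no polynomial-time algorithm. This remains true if any LTI controller of rate below $n^{1/4-\epsilon}r$ is accepted.

*Proof.* Take the least $h$ with $2^h\ge3\nu$ and $N^{4\epsilon}\ge27\nu+9$. Then $N$ is polynomial in $\nu$. The state is $(x,y)\in\mathbb R^N\times\mathcal Y$, so $n=(3\nu+1)N$. For each move $c$, introduce two modes:
$$A_{c,\pm}(x,y)=(\pm D_cy,\ J^\circ x),\qquad Bu=(0,B^\circ u).$$

Suppose that $\chi$ is proper. Use the gain $u=K^\circ x$ with $J^\circ+B^\circ K^\circ=J^\chi$. Closed-loop products are block diagonal or block antidiagonal. By Lemma 3(a), this gain attains rate $1$ with overshoot $N\sqrt\nu\le n$.

Now take any LTI controller, and let $J$ be the splitting $x\mapsto J^\circ x+B^\circ K(x,0)$. Put $\Delta_c=\frac12(\Phi_{c,+}-\Phi_{c,-})$. On the closed-loop states $(x,y,\xi)$,
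$$\Delta_c\Phi_{c,+}(x,0,0)=(D_cJx,0,0).$$
Suppose that two heavy labels $p,p'$ conflict. Choose $w,w'$ with $g_p(w)\ge1/3$ and $g_{p'}(w')\ge1/3$. By (11), the product $\Delta_{\bar c}\Phi_{\bar c,+}\Delta_c\Phi_{c,+}$ has a real eigenvalue that is at least $N/9$. By Lemma 4, the rate is at least
$$(N/9)^{1/4}=\big(n/(27\nu+9)\big)^{1/4}\ge n^{1/4-\epsilon}.$$

Thus any controller of smaller rate yields a proper coloring. To decide 3-colorability, run the supposed algorithm with $r=1$ and $C=n$ for its polynomial time bound, choose heavy labels from its output, and check the coloring. ∎

### C. A system with a fixed number of modes

With only $M$ modes, a move must be spelled by a switching word. Spelling both $w$ and $w'$ takes about $2\log_MN$ steps for an amplification of $\sqrt N$, which gives only the rate $M^{1/4}$. To reach $\sqrt M$, we spell $w$ and a variable-length description of $w+w'$. The next lemma shows that a long description is needed only when the amplification is correspondingly large.

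**Lemma 5.** One can compute, in time polynomial in $N$, a function $\mathrm{lev}:\mathcal W\to\{1,\dots,4h\}\cup\{\infty\}$ with two properties.

(a) For every integer $s\ge1$, at most $\frac43\,4^s$ elements have level at most $s$.

(b) If $g,g':\mathcal W\to\mathbb R$ both have sum at least $N/3$, there are $w,w'$ such that $s=\mathrm{lev}(w+w')$ is finite and
$$g(w)g'(w')\ge4^s/(6h)^4.\tag{12}$$

*Proof.* For $1\le s\le4h$, take $y,y'$ independent and uniform in $\mathbb F_{2^s}$. Following [20], set
$$z_s=\big(\mathrm{Tr}(y^iy')\big)_{i=0}^{2h-1}\in\mathcal W.$$
Let $\mathrm{lev}(z)$ be the least $s$ for which $z$ is a possible value of $z_s$, or $\infty$ if there is none. Since $z_s$ takes at most $4^s$ values, (a) holds. For nonzero $e\in\mathcal W$, averaging over $y'$ gives
$$0\le\mathbb E(-1)^{e\cdot z_s}=\Pr\Big[\sum_ie_iy^i=0\Big]\le(2h-1)2^{-s}.\tag{13}$$

Sort the values of $g$ in decreasing order. If the $j$th value were below $N/(9hj)$ for every $j$, their sum would be below $N(1+\ln N)/(9h)\le N/3$. So there is a nonempty set $U\subseteq\mathcal W$ on which $g\ge N/(9h|U|)$. Define $U'$ in the same way for $g'$.

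We now apply the expander mixing argument. Write $\hat U(e)=\sum_{w\in U}(-1)^{e\cdot w}$, so that $\sum_e\hat U(e)^2=N|U|$. By (13) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\,|\{w\in U:w+z_s\in U'\}|&=\frac1N\sum_e\hat U(e)\hat U'(e)\,\mathbb E(-1)^{e\cdot z_s}\\&\ge\frac{|U||U'|}N-\frac{2h-1}{2^s}\sqrt{|U||U'|}.\end{aligned}$$
Take the least $s$ with $2^s\ge2hN/\sqrt{|U||U'|}$. Then
$$2\le2^s<4hN/\sqrt{|U||U'|}\le2^{4h},$$
so $s$ is in the allowed range, and the expectation is positive. Hence some $w\in U$ and $w'\in U'$ have $\mathrm{lev}(w+w')\le s$. For these,
$$g(w)g'(w')\ge\frac{N^2}{81h^2|U||U'|}>\frac{4^s}{(6h)^4},$$
which implies (b). ∎

Fix $M\ge2$ and an integer $b\ge2$, and put $k=b+2$. Let $h$ be the least positive integer such that
$$N^{1/b}\ge\max\{(6h)^4,\ 4\nu^2M^{3b+11}\}.\tag{14}$$
Then $2^h\ge3\nu$, and $N=O(\nu^{2b})$ for fixed $M$ and $b$.

**Codewords.** The level of a move $(p,w,p',w')$ is $\mathrm{lev}(w+w')$. A move and its reverse have the same level. From now on we use only moves of finite level. By Lemma 5(a), at most $4\nu^2N4^s$ of them have level at most $s$. Let $j_s$ be the least integer with $M^{bj_s}\ge4\nu^2N4^s$.

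Proceeding by increasing level, assign distinct words over $\mathcal M$ to the moves, using length $bj_s$ at level $s$. Split the word of $c$ into pieces $\pi_1,\dots,\pi_{j_s}$ of length $b$, and define its codeword
$$\langle c\rangle=\mathtt1^k\,(\mathtt2\pi_1\mathtt1)\cdots(\mathtt2\pi_{j_s}\mathtt1)\,\mathtt2^k.\tag{15}$$
Here $\mathtt1$ and $\mathtt2$ are the first two modes, and powers denote repetition. The codeword consists of $j_s+2$ pieces of length $k$, and every boundary between pieces reads $\mathtt{12}$. Therefore $\mathtt1^k$ occurs only at its start and $\mathtt2^k$ only at its end. In particular, no codeword is a prefix of another.

**The system $\Sigma(\Gamma,b)$.** The state space is an orthogonal sum of *blocks*. The blocks $\mathsf X,\mathsf Z_1,\mathsf Z_2$ are copies of $\mathbb R^N$. The blocks $\mathsf Y',\mathsf Y''$ and $\mathsf Y_\tau$ are copies of $\mathcal Y$, where $\tau$ ranges over the proper prefixes of codewords, including $\emptyset$. The mode $A_\sigma$ acts as follows.

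| From | Condition on $\sigma$ | To | Map |
|---|---|---|---|
| $\mathsf X$ | none | $\mathsf Y'$ | $J^\circ$ |
| $\mathsf Y'$ | $\sigma=\mathtt1$ | $\mathsf Y''$ | $I$ |
| $\mathsf Y''$ | none | $\mathsf Y_\emptyset$ | $I$ |
| $\mathsf Y_\tau$ | $\tau\sigma$ is a proper prefix | $\mathsf Y_{\tau\sigma}$ | $I$ |
| $\mathsf Y_\tau$ | $\tau\sigma=\langle c\rangle$ | $\mathsf Z_1$ | $D_c$ |
| $\mathsf Z_1$ | none | $\mathsf Z_2$ | $-I$ if $\sigma=\mathtt2$, otherwise $I$ |
| $\mathsf Z_2$ | none | $\mathsf X$ | $-I$ if $\sigma=\mathtt2$, otherwise $I$ |

If no row applies, the block is mapped to zero. The input matrix is $B^\circ$, acting into $\mathsf Y'$. All entries lie in $\{0,\pm1,\pm2^{-h}\}$, and the system can be built in time polynomial in $\nu$.

The splitting of an LTI controller is $J=J^\circ+B^\circ K|_{\mathsf X}$. For a coloring $\chi$, let $K^\chi$ be the static gain that vanishes on all blocks except $\mathsf X$ and has splitting $J^\chi$.

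### D. The threshold in the number of modes

**Lemma 6.** If $\chi$ is proper, $K^\chi$ attains rate $1$ with overshoot $n^2$ on $\Sigma(\Gamma,b)$.

*Proof.* The closed loop is described by the table with $J^\chi$ in place of $J^\circ$. The restriction of a product to one block is zero or, up to sign, a possibly empty product as in Lemma 3(a). Its norm is at most $N\sqrt\nu\le n$, and there are at most $n$ blocks. ∎

A general controller can read every block. It can store information in its own state, and also in the plant, by injecting signals into $\mathsf Y'$. The next lemma removes both kinds of memory. Let $\Delta=\frac12(\Phi_{\mathtt1}-\Phi_{\mathtt2})$.

**Lemma 7.** For every LTI controller, every move $c$ and every $x\in\mathsf X$,
$$\Delta^2\,\Phi_{\mathtt{12}\langle c\rangle}\,\Phi_{\mathtt1}\,(x,0)=(D_cJx,0),\tag{16}$$
where $D_cJx$ lies in $\mathsf X$ and the second component is the controller state.

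*Proof.* We first show that $A_\omega$ annihilates $\mathsf Y'$ for every nonempty proper suffix $\omega$ of $\mathtt{12}\langle c\rangle$. This is immediate unless $\omega$ starts with $\mathtt1$. In that case $|\omega|\ge k+1$, and its first two symbols take $\mathsf Y'$ to $\mathsf Y_\emptyset$. The remaining word $\omega'$ is a nonempty proper suffix of $\langle c\rangle$. It annihilates $\mathsf Y_\emptyset$ unless it starts with $\mathtt1^k$ or is a prefix of $\mathtt1^k$. The first possibility is excluded because $\mathtt1^k$ occurs only at the start of $\langle c\rangle$. The second is excluded because $\omega'$ ends with $\mathtt2$.

After the initial step $\Phi_{\mathtt1}$, the plant state is $Jx\in\mathsf Y'$. After the word $\mathtt{12}\langle c\rangle$, it is
$$A_{\mathtt{12}\langle c\rangle}Jx+\sum_\omega A_\omega Bu_\omega,$$
where $\omega$ ranges over the proper suffixes and the $u_\omega$ are the applied inputs. The first term is $D_cJx\in\mathsf Z_1$. In the sum only the empty suffix contributes, and its contribution lies in $\mathsf Y'$.

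The matrix $\Delta$ annihilates the controller state. It maps $\mathsf Y'$ into $\mathsf Y''$, and it annihilates $\mathsf Y''$, on which all modes agree. It maps $\mathsf Z_1$ to $\mathsf Z_2$ and $\mathsf Z_2$ to $\mathsf X$ by the identity. Applying it twice gives (16). ∎

**Lemma 8.** If the splitting of an LTI controller for $\Sigma(\Gamma,b)$ has two conflicting heavy labels, the controller has rate at least $M^{1/2-2/b}$.

*Proof.* Let $p,p'$ be these labels. Apply Lemma 5(b) to $g_p$ and $g_{p'}$ to obtain a move $c=(p,w,p',w')$ of level $s$. Put $\Theta=N4^s$. The products (16) for $c$ and $\bar c$ both have length $\ell=(j_s+2)k+5$. By (11), (12) and (14), their composition has a real eigenvalue that is at least
$$\Theta/(6h)^4\ge\Theta^{1-1/b}.$$
Since $j_s\le1+b^{-1}\log_M(4\nu^2\Theta)$, another use of (14) gives
$$\ell\le\Big(1+\frac2b\Big)\log_M(4\nu^2\Theta)+3b+11\le\Big(1+\frac2b\Big)\Big(1+\frac1b\Big)\log_M\Theta.$$
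By Lemma 4, the rate is at least $\Theta^{(1-1/b)/(2\ell)}$. Its logarithm to base $M$ is at least
$$\frac{1-1/b}{2(1+2/b)(1+1/b)}\ge\frac12-\frac2b.\qquad∎$$

We can now state the main result.

**Theorem 3.** Fix $M\ge2$ and $\alpha>1$.

(i) If $\alpha>\sqrt M$, then $\mathrm{Stab}(\alpha)$ is solvable in polynomial time.

(ii) If $\alpha<\sqrt M$, it is NP-hard to distinguish between the following cases for an $M$-mode system (1):

- some static gain attains rate $1$ with overshoot $n^2$;
- every LTI controller, of any order, has rate at least $\alpha$.

(iii) If $\alpha<\sqrt M$, then $\mathrm{Stab}(\alpha)$ has no polynomial-time algorithm unless P = NP, even if any LTI controller of rate below $\alpha r$ is accepted.

*Proof.* Part (i) is Proposition 1. For the other parts, choose $b$ with $M^{1/2-2/b}\ge\alpha$ and build $\Sigma(\Gamma,b)$. If $\Gamma$ is 3-colorable, Lemma 6 gives the first case of (ii). Otherwise, every splitting has two conflicting heavy labels, and Lemma 8 gives the second case.

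By Lemma 8, the heavy labels of any controller of rate below $\alpha$ yield a proper coloring. They are found by computing traces. Part (iii) follows as in the proof of Theorem 2. ∎

The same threshold appears in the topology of the set $\mathcal K_\alpha=\{K:\rho(\mathcal A_K)<\alpha\}$.

**Corollary 1.** Fix $M\ge2$.

(i) If $\alpha>\sqrt M$, all gains with $\rho(\mathcal A_K)\le1$ lie in one connected component of $\mathcal K_\alpha$.

(ii) If $1<\alpha<\sqrt M$, there are $\delta>0$ and systems of arbitrarily large dimension $n$ for which these gains meet at least $2^{n^\delta}$ components of $\mathcal K_\alpha$.

*Proof.* For (i), fix $\gamma\in(\sqrt M,\alpha)$. The solutions of $S\succ0$ and $\mathcal L(A_\sigma S+BY,\gamma)$, $\sigma\in\mathcal M$, form a convex set. Its image under $(S,Y)\mapsto YS^{-1}$ is a connected subset of $\mathcal K_\alpha$. This image contains every gain with JSR at most one, because the series in the proof of Proposition 1 converges for such a gain.

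For (ii), let $\Gamma$ consist of $t$ disjoint triangles, and choose $b$ as in Theorem 3. For $K\in\mathcal K_\alpha$, the sets of heavy colors at the three vertices of a triangle are nonempty and pairwise disjoint, by Lemma 8. They are therefore singletons.

Thus $\mathcal K_\alpha$ is partitioned into $6^t$ sets, one for each proper coloring $\chi$, defined by $\mathrm{tr}(J_p)\ge N/3$ for all $p\in\mathcal T_\chi$. These finitely many sets are relatively closed, hence also relatively open. Each contains its gain $K^\chi$. Finally, $n$ is polynomial in $t$. ∎

For the systems in (ii), no continuous image of a convex set can contain all gains of rate at most one while remaining inside $\mathcal K_\alpha$.

## V. Design with SOS Lyapunov functions

Theorem 3 and the error bound of [7] already make $\gamma_d^*$ hard to approximate within factors below $M^{1/2-1/(2d)}$. To obtain the full factor $\sqrt M$ at every degree, we construct a Lyapunov function for the closed loop $F_\sigma=A_\sigma+BK^\chi$ of $\Sigma(\Gamma,b)$. Throughout this section, $\chi$ is proper, $d\ge2$ and $\beta=M^{2d/b}$.

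### A. Lyapunov functions on the blocks

**Lemma 9.** Each block $\mathsf H$ carries a strictly SOS form $V_{\mathsf H}$ of degree $2d$ such that $\beta V_{\mathsf H}\sqsupseteq V_{\mathsf H'}\circ F_\sigma$ on $\mathsf H$ whenever $F_\sigma$ maps $\mathsf H$ into $\mathsf H'$.

*Proof.* For $x\in\mathbb R^N$, let $t_{p,w}(x)=2^hv_{p,w}^\top x$, and define the strictly SOS form
$$q_p(x)=2^d\|x\|^{2d}+4\sum_w\big(t_{p,w}(x)^2-\|x\|^2\big)^2\,t_{p,w}(x)^{2d-4}.$$
We claim that
$$q_p(v_{p',w'})=2^d\quad\text{for }p'\ne p,\qquad q_p\sqsupseteq t_{p,w}^{2d}\quad\text{for all }w.\tag{17}$$
The equality holds because every term of the sum vanishes, by Lemma 2.

For the second property, consider the binary form
$$\varphi(t,s)=2^ds^{2d}+4(t^2-s^2)^2t^{2d-4}-t^{2d}.$$
It is nonnegative, since either $t^2\le2s^2$ or $t^2\le2(t^2-s^2)$. Being a binary form, it is SOS. Averaging a decomposition over $s\mapsto-s$ gives $\varphi=\sum_ie_i(t,s^2)^2+s^2\sum_io_i(t,s^2)^2$ for some polynomials $e_i,o_i$. Substituting $t=t_{p,w}(x)$ and $s^2=\|x\|^2$ yields an SOS in $x$. The remaining terms of $q_p$ are squares, so (17) follows.

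Put $\theta=2^d\nu$ and define
$$V_0(x)=\sum_{p\in\mathcal T_\chi}q_p(x),\qquad V_1(y)=\sum_{p\in\mathcal T_\chi}q_p(y_p)+\Lambda_0\sum_{p\notin\mathcal T_\chi}q_p(y_p),$$
where $\Lambda_0=\theta^{-1}\max_{p,w}V_0(v_{p,w})$. Then $V_1\circ J^\chi=V_0$. For a move $c=(p,w,p',w')$,
$$V_0(D_cy)=V_0(v_{p',w'})\,t_{p,w}(y_p)^{2d}.$$
If $p\in\mathcal T_\chi$, then $p'\notin\mathcal T_\chi$, so the coefficient on the right is $\theta$. Otherwise it is at most $\theta\Lambda_0$. In both cases, (17) gives $\theta V_1\sqsupseteq V_0\circ D_c$.

Use $V_0$ on $\mathsf X,\mathsf Z_1,\mathsf Z_2$, use $V_1$ on $\mathsf Y',\mathsf Y''$, and use $\beta^{|\tau|}V_1$ on $\mathsf Y_\tau$. Since $\beta\ge1$, the claim is immediate for every transition except those by $D_c$. These require $\beta^{|\langle c\rangle|}\ge\theta$. Since $|\langle c\rangle|\ge\log_MN$, (14) gives
$$\beta^{|\langle c\rangle|}\ge N^{2d/b}\ge(2\nu)^{2d}\ge\theta.\qquad∎$$

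### B. A global Lyapunov function

The sum of these forms need not be a Lyapunov function, because several blocks can be mapped into the same one. We correct it using the fact that components in different blocks cannot stay apart for long.

**Lemma 10.** There is $T$ such that, for every word $\omega$ of length $T$, the range of $F_\omega$ lies in a single block.

*Proof.* Follow a block through the transition table along $\omega$, and suppose that a row applies at every step. Between visits to $\mathsf X$, the symbols read have the form $*\,\mathtt1*\langle c\rangle**$, where $*$ denotes any mode. So $\omega$ is a factor of a concatenation of such patterns, aligned with the blocks visited.

In this concatenation, the gap between two codewords is $***\,\mathtt1\,*$, and the next codeword starts with $\mathtt1$. Since $k\ge4$, the factor $\mathtt1\mathtt2^k$ occurs only at the ends of codewords. Immediately after it, the block being followed is in $\mathsf Z_1$.

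Let $T$ be twice the maximal length of a pattern. If any block can be followed along $\omega$, then $\omega$ contains $\mathtt1\mathtt2^k$. All such blocks are in $\mathsf Z_1$ after this factor, and they move together afterwards. All other blocks are annihilated. ∎

**Theorem 4.** Fix $M\ge2$, $d\ge2$ and $1<\alpha_0<\alpha_1<\sqrt M$. For $M$-mode systems (1), it is NP-hard to distinguish $\gamma_d^*\le\alpha_0$ from $\gamma_d^*\ge\alpha_1$. This also holds if the difference of the two sides of (4) is required to be SOS.

*Proof.* Choose $b$ with $M^{1/b}\le\alpha_0$ and $M^{1/2-2/b}\ge\alpha_1$. If $\Gamma$ is not 3-colorable, Lemma 8 and (5) give $\gamma_d^*\ge\alpha_1$ for $\Sigma(\Gamma,b)$. It remains to treat a proper coloring $\chi$. Given any $\gamma>M^{1/b}$, we construct a strictly SOS form $V$ with $\gamma^{2d}V\sqsupseteq V\circ F_\sigma$ for all $\sigma$.

*Step 1: a correction term.* Call a monomial *pure* if its variables belong to one block, and *mixed* otherwise. Let $\zeta(x)$ be the sum of the squares of the mixed entries of $x^{[d]}$. It vanishes on every block. With $T$ from Lemma 10, define
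$$V_{\rm mix}(x)=\sum_{|\omega|<T}\beta^{-|\omega|}\zeta(F_\omega x).$$
Since $\zeta\circ F_\omega=0$ for $|\omega|=T$, shifting the sum gives
$$\beta V_{\rm mix}\sqsupseteq V_{\rm mix}\circ F_\sigma,\qquad V_{\rm mix}\sqsupseteq\zeta.\tag{18}$$

*Step 2: the pure part.* Let $V_{\rm pure}(x)=\sum_{\mathsf H}V_{\mathsf H}(x_{\mathsf H})$ and $f_\sigma=\gamma^{2d}V_{\rm pure}-V_{\rm pure}\circ F_\sigma$. Since $\gamma^{2d}>\beta$, Lemma 9 shows that the restriction of $f_\sigma$ to each block is strictly SOS. These restrictions account for all pure monomials of $f_\sigma$.

Because $d\ge2$, every mixed monomial of degree $2d$ is a product of two monomials of degree $d$, at least one of which is mixed. Hence $f_\sigma$ has a symmetric Gram matrix whose principal submatrix on the pure monomials is positive definite. Adding $\lambda\zeta$ adds $\lambda I$ to the complementary principal submatrix. By a Schur complement, $f_\sigma+\lambda\zeta$ is SOS for all large $\lambda$.

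*Step 3: conclusion.* Set $V=V_{\rm pure}+\Lambda V_{\rm mix}$ with $\Lambda>0$. This form is strictly SOS, since $V\sqsupseteq V_{\rm pure}+\Lambda\zeta$. By (18),
$$\gamma^{2d}V-V\circ F_\sigma\sqsupseteq f_\sigma+\Lambda(\gamma^{2d}-\beta)\zeta.$$
For large $\Lambda$, the right side is SOS for every $\sigma$. Therefore $\gamma_d^*\le M^{1/b}\le\alpha_0$. ∎

**Remark 2.** By (5) and Proposition 1, $\gamma_d^*\le\gamma_1^*\le\sqrt M\,\gamma_d^*$. So, unless P = NP, solving the quadratic design problem already gives the best constant-factor approximation of the degree-$2d$ problem that is possible in polynomial time. This does not prevent higher degrees from helping on particular systems, as they do in [1].

## VI. Data-driven design

In [1], the designer knows $B$ and observes independent pairs $(x,A_\sigma x)$. The state $x$ is uniform on the unit sphere, and $\sigma$ is uniform on $\mathcal M$, independent of $x$, and hidden. We consider randomized algorithms that receive these pairs to polynomially many digits of accuracy.

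**Corollary 2.** Fix $M\ge2$ and $1<\alpha<\sqrt M$. Consider the $M$-mode systems for which some static gain attains rate $1/\alpha$ with overshoot $n^2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time data-driven algorithm returns a stabilizing LTI controller with probability at least $2/3$ for every such system.

*Proof.* Choose a rational $\alpha'\in[\alpha,\sqrt M)$ and $b$ with $M^{1/2-2/b}\ge\alpha'$. Divide the matrices of $\Sigma(\Gamma,b)$ by $\alpha'$. If $\Gamma$ is 3-colorable, the resulting system belongs to the stated class, by Lemma 6. Knowing its matrices, we can simulate the observations to the required accuracy in polynomial time, except with exponentially small probability.

A stabilizing controller for the scaled system gives a controller of rate below $\alpha'$ for $\Sigma(\Gamma,b)$, after multiplying $\hat A$ and $\hat B$ by $\alpha'$. By Lemma 8, its heavy labels give a proper coloring, which we can check. This is a randomized polynomial-time algorithm for 3-colorability. ∎

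**Remark 3.** With exact observations and real arithmetic, the missing model causes no further loss. Cao, Qi and Wang [25, Theorem 1.2] recover the slopes of a noiseless mixture of linear regressions with standard Gaussian covariates exactly, with high probability. Their sample and operation counts are polynomial in the dimension, the number of slopes and the inverse of the smallest weight.

To apply their result, multiply each observation by an independent copy of the norm of a standard Gaussian vector in $\mathbb R^n$, and project all successors onto one random Gaussian vector $e$. The recovered slopes $A_\sigma^\top e$ almost surely sort the observations by distinct mode. Then $n$ observations of each mode determine its matrix, and the designs of Section III apply.

## VII. Conclusions

For static feedback of switched linear systems with a constant input matrix, and unless P = NP, the polynomial-time approximation threshold is $\sqrt M$ for each fixed number of modes $M\ge2$. With an unrestricted number of modes, the optimal exponent of the dimension is $1/4$. The classical quadratic LMI reaches the first threshold, and a new LMI reaches the second. Dynamic LTI controllers do not help to cross either threshold, and SOS design of any fixed degree above two is hard up to the first.

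Three cases are not settled here: the boundary value $\alpha=\sqrt M$, systems with a bounded number of inputs, and time-varying linear controllers.
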